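\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On stable counterexamples to uniqueness\\ in sampled Gabor phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Gabor phase retrieval}, one observes the modulus of a Gabor transform and tries to identify the signal. Alaifari, Bartolucci, Steinerberger and Wellershoff proved that a uniform bound on the local stability constants, measured on an arbitrarily large disc, does not imply uniqueness from lattice samples. We give a short, self-contained proof of their theorem, based on one integration by parts and one pointwise identity. It yields an absolute constant and needs only the unweighted Sobolev norm of the measurements. Finally, we extend the theorem from discs to the whole time-frequency plane, as conjectured by those authors.
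\end{abstract}

\section{Introduction}

\emph{Phase retrieval} problems occur whenever the size of a complex quantity is recorded and its argument is lost, as happens with diffraction patterns and with spectrograms. In \emph{Gabor phase retrieval}, this quantity is the Gabor transform
\[
 \cG f(x,\omega):=\int_\R f(t)\varphi(t-x)\ee^{-2\pi\ii t\omega}\dd t,
 \qquad \varphi(t):=2^{1/4}\ee^{-\pi t^2},
\]
of a signal $f\in L^2(\R)$. The aim is to find $f$ up to a unimodular factor. The \emph{continuous} problem provides $|\cG f|$ on an open set, while the \emph{sampled} problem provides it on a discrete set. Two facts form the background of this paper:
\begin{itemize}
 \item The sampled problem is not uniquely solvable on any lattice. Counterexamples were found by Alaifari and Wellershoff \cite{AW} and, for general windows, by Grohs and Liehr \cite{GL}.
 \item The stability of the continuous problem depends on how well connected $|\cG f|$ is \cite{ADGY,GR}. For fine lattices, the examples of \cite{AW} consist of two distant bumps of equal size and are very unstable.
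\end{itemize}
This led Alaifari, Bartolucci, Steinerberger and Wellershoff to ask whether non-uniqueness disappears once the unstable signals are discarded.

\begin{question}[{cf.~\cite[Question~1]{ABSW}}]\label{q}
Given $\nu>0$, can one choose a lattice on which the Gabor magnitudes distinguish, up to global phase, all signals with local Lipschitz constant at most $\nu$?
\end{question}

Their main result \cite[Section~4.2]{ABSW} gives a negative answer when stability is measured on a disc of radius $R>1$, with $\nu$ independent of $R$. Its proof applies the general stability theorem of Grohs and Rathmair \cite[Theorem~5.9]{GR} to small perturbations $f$ of the Gaussian. It compares the Poincar\'e constants of the weights $|\cG f|^p$ and $|\cG\varphi|^p$, and bounds the latter uniformly in $R$ by a Cheeger estimate \cite[Theorems~5.10 and~B.12]{GR}. It then controls two ratios of norms on which the constant in the general theorem depends.

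The stability theory has since developed further. Alaifari, Pineau, Taylor and Wellershoff \cite{APTW} simplified the Poincar\'e approach on bounded domains, with constants depending on the signal and the domain. They also proved stability in the unweighted $H^1(\R^2)$ norm for a dense set of signals. Bertolini et al.\ \cite{BDPRT} obtained $L^2$-stability at finite sums of Hermite functions. Closest to our method is the work of Bortolotto and Ramos \cite{BR}. They combine a weighted derivative norm with the Cauchy--Riemann equations to prove $L^2$-stability at the Gaussian, for competitors whose Bargmann transform is a square. Question~\ref{q} requires, in addition, a bound that is uniform over a family of counterexamples.

Our contributions are the following:
\begin{enumerate}
 \item \emph{The main result of \cite{ABSW} has a short elementary proof.} We estimate a difference of two Bargmann transforms in place of their quotient. The only weight is then the Gaussian, which can be handled by integrating along rays. The signal enters through one error term, which is small enough to be absorbed (Lemmas~\ref{lem:hardy} and~\ref{lem:apriori}, Theorem~\ref{thm:main}). No stability theorem, Poincar\'e inequality or isoperimetric estimate is quoted.
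 \item \emph{The same method works on the whole plane.} This settles a conjecture in \cite[Section~4.3]{ABSW} and answers Question~\ref{q} in its original form (Theorem~\ref{thm:plane}). The proof of the main result does not depend on this extension.
\end{enumerate}

\section{Preliminaries and notation}

We identify $(x,\omega)\in\R^2$ with $z=x-\ii\omega$, write $\mathrm{d}A$ for area measure, and set
\[
 B_R:=\{|z|<R\},\qquad \Phi(z):=\ee^{-\pi|z|^2/2},\qquad \rho(z):=1+\pi|z|.
\]
In particular, $B_\infty=\R^2$. Throughout, $1\le p\le2$, and signals belong to the modulation space $M^p(\R)=\{f\in L^2(\R):\cG f\in L^p(\R^2)\}$. We write $f\sim g$ if $f=\ee^{\ii\alpha}g$ for some $\alpha\in\R$.

\subsection{The local Lipschitz constant}

As in \cite{ABSW}, let $c_{p,\Omega}(f)$ be the least $C\in[0,\infty]$ such that
\[
 \inf_{\alpha\in\R}\|\cG f-\ee^{\ii\alpha}\cG g\|_{L^p(\Omega)}
 \le C\,\big\||\cG f|-|\cG g|\big\|_{\mathcal D^{1,4}_{p,q}(\Omega)}
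 \qquad\text{for all }g\in M^p(\R),
\]
where
\begin{equation}\label{eq:norm}
 \|u\|_{\mathcal D^{1,4}_{p,q}(\Omega)}
 :=\|u\|_{W^{1,p}(\Omega)}+\|u\|_{L^q(\Omega)}
 +\big\|(|x|+|\omega|)^4u\big\|_{L^q(\Omega)}.
\end{equation}
We use $\|u\|_{W^{1,p}}=\|u\|_{L^p}+\||\nabla u|\|_{L^p}$ with the Euclidean length of the gradient. The other usual conventions affect only the numerical constants. The class of stable signals is
\[
 \mathcal M_\nu(\Omega):=\{f\in M^p(\R):c_{p,\Omega}(f)\le\nu\}.
\]

\subsection{The Bargmann transform and the counterexamples}

The Bargmann transform $\cB f(z):=2^{1/4}\int_\R f(t)\ee^{2\pi tz-\pi t^2-\pi z^2/2}\dd t$ of $f\in L^2(\R)$ is an entire function \cite[Section~3.4]{Gro}. Comparing exponents gives
\begin{equation}\label{eq:bargmann}
 \cG f(x,\omega)=\ee^{-\pi\ii x\omega}\,\Phi(z)\,\cB f(z).
\end{equation}
For $b\in\bbC$, a Gaussian integral shows that the Schwartz function $\ee^{\pi b^2/2}\varphi(\cdot-b)$ has Bargmann transform $\ee^{\pi bz}$.

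We use the same counterexamples as \cite{ABSW}. For $a,\delta>0$, they are
\begin{equation}\label{eq:pair}
 f_\pm:=\varphi\pm\ii\delta\ee^{\pi/(2a^2)}\varphi(\cdot-1/a)\in M^p(\R),
 \qquad F_\pm(z):=\cB f_\pm(z)=1\pm\ii\delta\ee^{\pi z/a}.
\end{equation}
Since $1$ and $\ee^{\pi z/a}$ are linearly independent, $F_+$ is not a multiple of $F_-$. If $\omega\in a\Z$, then $\ee^{\pi z/a}$ is real, so that $F_-(z)=\overline{F_+(z)}$. Hence
\begin{equation}\label{eq:counter}
 f_+\not\sim f_-\qquad\text{and}\qquad
 |\cG f_+|=|\cG f_-|\ \text{ on }\R\times a\Z.
\end{equation}

\section{On the stability of the counterexamples}

In this section, $1\le R\le\infty$ and $\|\cdot\|$ denotes the norm of $L^p(B_R)$, which may be infinite.

\subsection{Two estimates for entire functions}

For $R=\infty$, the first lemma is one half of a known description of Fock spaces by derivatives \cite{CZ,Con}; see also \cite[Lemma~2.1]{BR} for $p=2$. We prove it on all discs at once by the integration by parts familiar from Hardy's inequality.

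\begin{lemma}\label{lem:hardy}
If $E$ is entire and $E(0)=0$, then $\|\Phi E\|\le28\,\|\Phi E'/\rho\|$.
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that $R<\infty$. Put
\[
 X:=\|\Phi E\|,\qquad Y:=\|\Phi E'/\rho\|,\qquad S:=\sup_{B_{1/2}}|E'|.
\]
On each ray $z=r\ee^{\ii\theta}$, we integrate by parts using $r\Phi^p=-(\pi p)^{-1}\partial_r(\Phi^p)$. The boundary term vanishes at $0$ and is non-positive at $R$, so
\[
 \int_0^R|E|^p\Phi^p\,r\dd r\le\frac1\pi\int_0^R|E|^{p-1}|E'|\,\Phi^p\dd r.
\]
Integration in $\theta$ gives
\[
 X^p\le\int_{B_R}|\Phi E|^{p-1}\,\frac{|\Phi E'|}{\pi|z|}\dd A.
\]
On $B_{1/2}$, both $|\Phi E|$ and $|\Phi E'|$ are at most $S$, and $1/(\pi|z|)$ has integral $1$. Outside $B_{1/2}$, we use $1/(\pi|z|)\le2/\rho$ and H\"older's inequality. Thus $X^p\le S^p+2X^{p-1}Y$. It follows that $X\le S+2Y$: this is clear if $X\le S$, and otherwise we divide by $X^{p-1}$. Finally, the mean value inequality on discs of radius $1/2$ gives $S^p\le\frac4\pi\int_{B_1}|E'|^p\dd A$, whence
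\[
 S\le\tfrac4\pi(1+\pi)\ee^{\pi/2}\,Y\le26\,Y.\qedhere
\]
\end{proof}

The second lemma brings in the measurements. The identity \eqref{eq:identity} in its proof is a form of the relation $|H'|=|\nabla|H||$ for $H=G/F$, on which \cite{ADGY,GR} are based.

\begin{lemma}\label{lem:apriori}
Let $F,G$ be entire with $F(0)\ne0$. Write $c:=G(0)/F(0)=|c|\ee^{\ii\alpha}$ and set
\[
 E:=G-cF,\qquad u:=\Phi\,(|G|-|F|),\qquad m:=|u|+2\Phi|E|,\qquad L:=F'/F.
\]
Then $\Phi|G-\ee^{\ii\alpha}F|\le m$ everywhere, and
\begin{equation}\label{eq:apriori}
 \|m\|\le60\,\|u\|_{W^{1,p}(B_R)}+60\,\|Lm/\rho\|.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from
\[
 |G-\ee^{\ii\alpha}F|\le|E|+\big||cF|-|F|\big|\le2|E|+\big||G|-|F|\big|.
\]
If $G\equiv0$, then $m=|u|$ and \eqref{eq:apriori} is clear. Otherwise, the real, locally Lipschitz function $u$ is smooth away from the discrete zero set of $FG$. There, the Wirtinger derivative $\partial=\partial/\partial z$ satisfies
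\[
 2\partial\Phi=-\pi\bar z\Phi,\qquad 2\partial|F|=|F|L,\qquad
 2\partial|G|=|G|G'/G,\qquad |2\partial u|=|\nabla u|.
\]
The product rule and $F'-LF=0$ therefore give
\begin{equation}\label{eq:identity}
 2\partial u+(\pi\bar z-L)u=\Phi\,\frac{|G|}{G}\,(G'-LG)=\Phi\,\frac{|G|}{G}\,(E'-LE).
\end{equation}
Taking absolute values and dividing by $\rho$, we obtain
\[
 \Phi|E'|/\rho\le|\nabla u|+|u|+|L|m/\rho\qquad\text{almost everywhere.}
\]
Since $E(0)=0$, Lemma~\ref{lem:hardy} yields $\|m\|\le\|u\|+56\,\|\Phi E'/\rho\|$, and \eqref{eq:apriori} follows.
\end{proof}

\subsection{Answering Question~\ref{q} on discs}

The second assertion below is the main result of \cite{ABSW}, with an explicit value of $\nu$.

\begin{theorem}[Main result]\label{thm:main}
Let $p\in[1,2]$, $1\le R<\infty$ and $a>0$. For all sufficiently small $\delta>0$, the signals in \eqref{eq:pair} satisfy
\begin{equation}\label{eq:stable}
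 \inf_{\alpha\in\R}\|\cG f_\pm-\ee^{\ii\alpha}\cG g\|_{L^p(B_R)}
 \le120\,\big\||\cG f_\pm|-|\cG g|\big\|_{W^{1,p}(B_R)}
 \qquad\text{for all }g\in M^p(\R).
\end{equation}
In particular, let $p\in[1,2)$, $q\in(2p/(2-p),\infty)$ and $\nu=120$. Then, for all $R>1$ and $a>0$, the class $\mathcal M_\nu(B_R)$ contains signals $f_+\not\sim f_-$ with $|\cG f_+|=|\cG f_-|$ on $\R\times a\Z$.
\end{theorem}

\begin{proof}
As $\delta\to0$, we have $F_\pm\to1$ and $F_\pm'\to0$ uniformly on $B_R$. Take $\delta$ so small that $|F_\pm'/F_\pm|\le1/120$ on $B_R$, and apply Lemma~\ref{lem:apriori} to $F=F_\pm$ and $G=\cB g$. The last term in \eqref{eq:apriori} is at most $\|m\|/2$, which is finite because $m$ is continuous. Absorbing it, we find
\[
 \|\Phi\,(G-\ee^{\ii\alpha}F)\|\le\|m\|\le120\,\|u\|_{W^{1,p}(B_R)}.
\]
By \eqref{eq:bargmann}, this proves \eqref{eq:stable}. The second assertion follows from \eqref{eq:norm} and \eqref{eq:counter}.
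\end{proof}

\subsection{Answering Question~\ref{q} on the whole plane}

On $\R^2$, the function $L$ has infinitely many poles, so $L/\rho$ is no longer uniformly small. It is, however, small in $L^p$ on every unit disc when $p<2$. This suffices, by the standard Carleson measure argument for Fock spaces \cite{Zhu}, which we include. The local integrability of logarithmic derivatives below the exponent $2$ is also used in \cite{GR}.

\begin{theorem}\label{thm:plane}
Let $p\in[1,2)$ and $a>0$. For all sufficiently small $\delta>0$, the estimate \eqref{eq:stable} holds with $R=\infty$. In particular, $f_\pm\in\mathcal M_{120}(\R^2)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:apriori} with $R=\infty$, $F=F_\pm$ and $G=\cB g$. Since $f_\pm,g\in M^p(\R)$, we have $\|m\|<\infty$. As before, it is enough to show that $\|Lm/\rho\|\le\|m\|/120$ for all $\delta$ below a threshold independent of $g$.

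We first claim that
\[
 \eta(\delta):=\sup_{\zeta\in\bbC}\int_{\zeta+B_1}|L/\rho|^p\dd A\longrightarrow0
 \qquad\text{as }\delta\to0.
\]
The function $L$ is $2a\ii$-periodic, has only simple poles, and is bounded outside a vertical strip of finite width. Since $p<2$, the number $\kappa:=\sup_\zeta\int_{\zeta+B_1}|L|^p\dd A$ is finite. Changing $\delta$ merely translates $L$, so $\kappa$ does not depend on $\delta$. For every $N>0$, splitting the integral at $|z|=N$ gives
\[
 \eta(\delta)\le\pi\sup_{B_N}|L|^p+\kappa\,(1+\pi N)^{-p}.
\]
The claim follows by letting first $\delta\to0$ and then $N\to\infty$.

Next, let $K$ be entire and $z\in\bbC$. The entire function $\zeta\mapsto\Phi(z)K(z+\zeta)\ee^{-\pi\bar z\zeta}$ has modulus $\ee^{\pi|\zeta|^2/2}|(\Phi K)(z+\zeta)|$. The mean value inequality on $B_1$ thus gives
\[
 |(\Phi K)(z)|^p\le\ee^{\pi}\int_{z+B_1}|\Phi K|^p\dd A.
\]
Multiplying by $|L(z)/\rho(z)|^p$ and using Tonelli's theorem, we obtain
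\begin{equation}\label{eq:carleson}
 \|L\Phi K/\rho\|\le\varepsilon\,\|\Phi K\|,\qquad
 \varepsilon:=\big(\ee^\pi\eta(\delta)\big)^{1/p}.
\end{equation}

By the reverse triangle inequality, $m\le\Phi|G-\ee^{\ii\alpha}F|+\Phi|2E|$, and each of these two summands is at most $m$. Applying \eqref{eq:carleson} to $K=G-\ee^{\ii\alpha}F$ and to $K=2E$ yields $\|Lm/\rho\|\le2\varepsilon\|m\|$. This finishes the proof, because $2\varepsilon\le1/120$ for small $\delta$.
\end{proof}

\subsection{Discussion of Theorems~\ref{thm:main} and~\ref{thm:plane}}

\begin{enumerate}
 \item The factor $1/\rho$ gained in Lemma~\ref{lem:hardy} cancels the term $\pi\bar z$ in \eqref{eq:identity}. This is why the two $L^q$ terms in \eqref{eq:norm}, and with them the condition on $q$, are not needed. The same factor makes the distant poles of $L$ negligible in Theorem~\ref{thm:plane}.

 \item Both theorems hold for arbitrary lattices, by rotation as in \cite[Section~4.3]{ABSW}. Every lattice lies in a rotated copy of $\R\times a\Z$ for some $a>0$. For a suitable $\theta$, the functions $F_\pm(\ee^{\ii\theta}z)$ have equal moduli on that copy. They are not proportional, and they are Bargmann transforms of Schwartz functions. Our proofs use only that $G$ is entire with $\Phi G\in L^p(B_R)$. This condition and the norms in \eqref{eq:stable} are invariant under rotations, so the rotated pair satisfies \eqref{eq:stable} as well. Hence, for $p\in[1,2)$ and $\nu\ge120$, no lattice gives uniqueness in $\mathcal M_\nu(\R^2)$.

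 \item The constant $120$ has not been optimized. The endpoint $p=2$ is included on discs. Our argument does not cover it on the whole plane, because a simple pole is not locally square-integrable.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AW}
Alaifari, R., Wellershoff, M.: Phase retrieval from sampled Gabor transform magnitudes: counterexamples. Journal of Fourier Analysis and Applications \textbf{28}, article 9. arXiv:2010.01078

\bibitem{GL}
Grohs, P., Liehr, L.: On foundational discretization barriers in STFT phase retrieval. Journal of Fourier Analysis and Applications \textbf{28}, article 39 (2022)

\bibitem{ADGY}
Alaifari, R., Daubechies, I., Grohs, P., Yin, R.: Stable phase retrieval in infinite dimensions. Foundations of Computational Mathematics \textbf{19}, 869--900 (2019)

\bibitem{GR}
Grohs, P., Rathmair, M.: Stable Gabor phase retrieval and spectral clustering. Communications on Pure and Applied Mathematics \textbf{72}(5), 981--1043 (2019)

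\bibitem{ABSW}
Alaifari, R., Bartolucci, F., Steinerberger, S., Wellershoff, M.: On the connection between uniqueness from samples and stability in Gabor phase retrieval. arXiv:2205.07013 (2022)

\bibitem{APTW}
Alaifari, R., Pineau, B., Taylor, M.A., Wellershoff, M.: Cheeger's constant for the Gabor transform and ripples. arXiv:2512.18058 (2025)

\bibitem{BDPRT}
Bertolini, S., de Dios Pont, J., Pineau, B., Ramos, J.P.G., Taylor, M.A.: $L^2$-stability for STFT phase retrieval. arXiv:2605.20527 (2026)

\bibitem{BR}
Bortolotto, C., Ramos, J.P.G.: A complex-analytic proof of square-restricted stable phase retrieval in Fock space. arXiv:2608.26365 (2026)

\bibitem{Gro}
Gr\"ochenig, K.: Foundations of Time-Frequency Analysis. Birkh\"auser, Boston (2001)

\bibitem{CZ}
Cho, H.R., Zhu, K.: Fock--Sobolev spaces and their Carleson measures. Journal of Functional Analysis \textbf{263}(8), 2483--2506 (2012)

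\bibitem{Con}
Constantin, O.: A Volterra-type integration operator on Fock spaces. Proceedings of the American Mathematical Society \textbf{140}(12), 4247--4257 (2012)

\bibitem{Zhu}
Zhu, K.: Analysis on Fock Spaces. Graduate Texts in Mathematics, vol.~263. Springer, New York (2012)

\end{thebibliography}
\end{document}
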